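# Estimating an endpoint by extrapolating high order moments: optimal exponents and harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the endpoint of a distribution in the Weibull domain of attraction with tail index $\alpha>2$. Up to a remainder of order $x^{-b}$, the slowly varying part of the tail is assumed to be generated by a superposition of powers $x^{-z}$, where $z$ ranges over a closed additive semigroup $\Lambda$ lying in a sector of the right half-plane. We prove that the minimax error is $n^{-\omega/2+o(1)}$, where $\omega$ is the probability that a planar Brownian motion started at $-1$ reaches the line $\operatorname{Re}z=-\alpha/2$ before $\Lambda\cup\{\operatorname{Re}z\ge b\}$. This exponent is attained by linear combinations of logarithms of high order moments. For real exponents and no remainder, the classical second order exponent $r_0$ becomes $(2/\pi)\arcsin\sqrt{r_0}$. We also construct one estimator, using no information on the distribution, which attains at each fixed distribution the exponent of every such class containing it. Its error is $n^{-1/2+o(1)}$ whenever $\alpha>2$ and the tail has a complete asymptotic expansion in powers.

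**AMS Subject Classifications:** 62G32, 62G05, 62C20, 30C85.

**Keywords:** Endpoint estimation, high order moments, bias reduction, minimax rate, harmonic measure.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function $F$ whose right endpoint $\theta$ is finite and has to be estimated. We work in the Weibull max-domain of attraction: with $\overline F=1-F$,

$(A_1)$ $\overline F(\theta-1/x)=x^{-\alpha}L(x)$ for $x>0$, where $\alpha>0$ and $L$ is slowly varying at infinity.

The sample maximum $X_{n,n}$ has error $n^{-1/\alpha+o(1)}$. If $\alpha\le2$, this exponent cannot be improved even in a location model (Ibragimov and Has'minskii, 1981). If $\alpha>2$, there is a gap between $1/\alpha$ and the parametric exponent $1/2$, and the question is how much of it can be closed without a parametric model.

Contributions include Hall (1982), Dekkers *et al.* (1989), Aarssen and de Haan (1994), Ferreira *et al.* (2003) and the high order moments estimator of Girard *et al.* (2012). Under a second order condition with parameter $-\beta\le0$, the benchmark in this literature is the exponent

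$$r_0=\frac{1+\beta}{\alpha+2\beta}.\tag{1}$$

When $\beta=0$, this is just the exponent of the maximum. When $\beta>0$, the leading bias term can be removed by estimating $\beta$ (Li *et al.*, 2011). Our aim is to determine how far bias removal can go.

We start from the moments $\mu_p=\mathbb E(e^{pX_1})$ and $\widehat\mu_p=n^{-1}\sum_ie^{pX_i}$ used by Girard *et al.* (2012). These authors combine four logarithms of moments so that $\alpha$ cancels out. We use a variant of their combination,

$$\psi(p)=\ln\frac{\mu_p\,\mu_{4p}}{\mu_{2p}^2},\qquad\widehat\psi(p)=\ln\frac{\widehat\mu_p\,\widehat\mu_{4p}}{\widehat\mu_{2p}^{\,2}}.$$

The endpoint enters $\psi$ only through the term $\theta p$, whereas a term $x^{-z}$ in $\ln L(x)$ produces terms $p^{-z},p^{-2z},\dots$ This suggests an extrapolation of Richardson's type. Call *filter* a finite sum

$$K(z)=\sum_jc_j\,p_j^{-z},\qquad c_j\in\mathbb R,\quad p_j\ge1,\quad K(-1)=1,$$

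and write $K[\psi]=\sum_jc_j\psi(p_j)$ and $\|K\|_a=\sum_j|c_j|p_j^a$.

The estimator $K[\widehat\psi]$ has a small bias if $K$ is small at the exponents $z$ present in the tail. Since $\widehat\psi(p)$ fluctuates like $p^{\alpha/2}/\sqrt n$, its random error is governed by the size of $K$ on the line $\operatorname{Re}z=-\alpha/2$. The best compromise is described by a harmonic measure, and we show that no other estimator has a better exponent. Formula (1) turns out to be the case of a strip.

Several tools are borrowed. The duality between linear estimators and two-point lower bounds is that of Donoho and Liu (1991). Polyanskiy *et al.* (2017) combined such a duality with the three-lines theorem in a discrete estimation problem. The role of harmonic measure in numerical analytic continuation is reviewed by Trefethen (2020). Our adaptive estimator eliminates countably many hypotheses, in the spirit of Cover (1973).

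Section 2 contains the upper bound, the lower bounds and the adaptive estimator. In Section 3 the exponent is computed in closed form and applied to the two models of Girard *et al.* (2012). Four lemmas are proved in the Appendix.

## 2 Main results

Let $\Lambda\subset\mathbb C$ be a closed, possibly empty set. We assume that it is symmetric about the real axis, stable under addition, and contained in a sector $\{|z|\le C_\Lambda\operatorname{Re}z\}$ with $C_\Lambda\ge1$. Let $b\in(0,\infty]$. Fix also $x_0>1$, $C_0>0$, and a nonincreasing function $A$ on $[x_0,\infty)$ which tends to $0$ and satisfies $\inf_xA(x)\ln x>0$. Our assumption bears on the Karamata representation of $L$:

$(A_2)$ For all $x\ge x_0$,
$$\ln L(x)=c+\int_{x_0}^x\frac{\eta(t)}t\,dt+R(x),\qquad\eta(x)=\int_\Lambda x^{-z}\,\sigma(dz)\in\mathbb R,$$
where $|c|\le C_0$, $|R(x)|\le C_0x^{-b}$, and $\sigma$ is a locally finite complex measure with $\int x^{-\operatorname{Re}z}|\sigma|(dz)\le A(x)$.

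If $b=\infty$, then $R=0$. Let $\mathcal F=\mathcal F(\alpha,\Lambda,b)$ be the class of distribution functions satisfying $(A_1)$ and $(A_2)$. The choice $\Lambda=\emptyset$ gives the usual Hall class, where only the size of the bias is restricted. Other choices describe its shape, and this is the source of the faster rates below.

For $\alpha>2$, let $S=\Lambda\cup\{\operatorname{Re}z\ge b\}$, let $W$ be a planar Brownian motion started at $-1$, and define

$$\omega=\mathbb P\big(W\text{ hits }\{\operatorname{Re}z=-\alpha/2\}\text{ before }S\big),\qquad r=r(\alpha,\Lambda,b)=\frac\omega2.\tag{2}$$

Unless otherwise indicated, $C$ denotes constants which depend only on the class. We begin with the upper bound.

**Theorem 1.** *Let $\alpha>2$ and $\varepsilon>0$. There are filters $K_n$, depending only on $\mathcal F$ and $\varepsilon$, such that for all large $n$*
$$\sup_{F\in\mathcal F}\mathbb P_F\left(\big|K_n[\widehat\psi]-\theta\big|>n^{-r+\varepsilon}\right)\le\frac2{n^2}.$$

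**Proof.** For $a>\alpha/2$ and finite $b'\le b$, let $\omega'$ be the probability in (2) with $(a,b')$ in place of $(\alpha/2,b)$. A Brownian path is bounded on bounded time intervals, and it crosses a line as soon as it touches it. Hence $\omega'\to\omega$ as $a\downarrow\alpha/2$ and $b'\uparrow b$. Choose $a$, $b'$ and $w>0$ with $\omega-\varepsilon<w<\omega'$, and put $E=\Lambda\cap\{\operatorname{Re}z\le b'\}$.

By Lemma 1, applied with $b'$, every filter satisfies

$$|K[\psi]-\theta|\le C\Big(\sup_E|K|+\|K\|_{-b'}\Big),\qquad F\in\mathcal F.\tag{3}$$

Moreover $\mu_pe^{-p\theta}\ge C^{-1}p^{-2a}$ for $p\ge1$. By Lemma 2, with probability at least $1-2n^{-2}$, every filter satisfies

$$\big|K[\widehat\psi]-K[\psi]\big|\le(\ln n)^2n^{-1/2}\|K\|_a.\tag{4}$$

Let $K_n$ be the filter given by Lemma 3 with $N=\frac12\ln n$. The sum of the bounds (3) and (4) is then at most $(C+(\ln n)^2)n^{-w/2}$, which is eventually smaller than $n^{-r+\varepsilon}$. ∎

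The exponent $r$ cannot be improved, even if uniformity over the class is given up.

**Theorem 2.** *Let $\alpha>2$.*

*(i) There is $c>0$ such that, for all large $n$ and every estimator $T_n$,*
$$\sup_{F\in\mathcal F}\mathbb P_F\left(|T_n-\theta|\ge c\,n^{-r}\right)\ge\frac13.$$

*(ii) For every sequence of estimators $(T_n)$ and every $\varepsilon>0$, there is a fixed $F\in\mathcal F$ such that $\mathbb P_F(|T_n-\theta|>n^{-r-\varepsilon})$ does not tend to $0$.*

**Proof.** We describe a continuous distribution by the pair $(\theta,G)$, where $G(t)=\overline F(\theta-t)$. Let $H$ be the $L^2$ distance between square roots of densities. The total variation distance between the corresponding $n$-samples is at most $\sqrt n\,H$.

Call $G$ *regular* if it is absolutely continuous and $G'(t)=t^{\alpha-1}e^{\gamma(t)}$ on $(0,1)$, with $\gamma$ of class $C^1$ and both $\gamma(t)$ and $t\gamma'(t)$ bounded. Let $G_0(t)=e^{-C_0/2}t^\alpha$ on $[0,1]$. Since $\alpha>2$, we can extend $G_0$ to a distribution function with finite Fisher information for location. We assume that $\omega<1$ until the last paragraph of the proof.

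*Step 1: moving the endpoint.* Let $G$ be regular, let $s\in(0,1/2]$, and put $u=su_n$, with $u_n$ given by Lemma 4. Then $|u|\le s$. Define

$$\varphi(t)=t-\int_0^{\min(t,1)}u(y)\,dy,\qquad\delta=\int_0^1u(y)\,dy\ge s\,c_*n^{-r}.$$

The function $\varphi$ is increasing, equals $t-\delta$ for $t\ge1$, and lies between $t/2$ and $\min(1,3t/2)$ for $t\le1$. As $u$ is a finite sum of powers, $tu'(t)$ is bounded, and so $G\circ\varphi$ is regular.

We compare $(\theta,G)$ with $(\theta+\delta,G\circ\varphi)$. At the point $\theta+\delta-t$, their densities are $G'(t-\delta)$ and $G'(\varphi(t))\varphi'(t)$, which agree for $t>1$. Regularity gives

$$\big|\sqrt{G'(y)}-\sqrt{G'(y')}\big|\le C_G\,y^{(\alpha-3)/2}|y-y'|,\qquad0<y<1,\quad y'<1,\quad y'\le 2y.$$

This follows from the mean value theorem if $y'\ge y/2$, and from $|y-y'|\ge y/2$ otherwise. Apply it with $y=\varphi(t)$ and $y'=t-\delta$, for which $y-y'=\int_t^1u$. We obtain

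$$H^2\le C_G\int_0^1\Big[u(t)^2+t^{-2}\Big(\int_t^1u\Big)^2\Big]t^{\alpha-1}dt\le C_G'\int_0^1u(t)^2t^{\alpha-1}dt\le\frac{C_G'\,s^2}n,\tag{5}$$

where the second step is Hardy's inequality, valid because $\alpha>2$.

*Step 2: the perturbed distributions stay in $\mathcal F$.* Apply Step 1 repeatedly from $G_0$, with sizes $s_1,s_2,\dots$ and any large sample sizes. This gives $G_j=G_{j-1}\circ\varphi_j$. We claim that there is $\bar s\in(0,1/2]$ such that, if $\sum s_j\le\bar s$, then all the $G_j$ and their pointwise limits satisfy $(A_1)$ and $(A_2)$.

Let $\mathcal A$ be the space of functions on $(0,1)$ of the form
$$g(t)=\int_{\Lambda\cup\{0\}}t^z\,\sigma(dz)+v(t).$$
Its norm $\|g\|$ is the infimum of $|\sigma|(\mathbb C)+\sup_tt^{-b}|v(t)|$ over such representations, with $v=0$ if $b=\infty$. Since $\Lambda$ is stable under addition, $\mathcal A$ is a Banach algebra, and $\|g(\tau\,\cdot)\|\le\|g\|$ for $\tau\le1$. Its closed balls are closed under pointwise limits, by vague compactness and because $z\mapsto t^z$ vanishes at infinity on $\Lambda$.

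Let $h$ be real with $\|h\|\le s\le1/2$, and let $\tau=e^{-2C_\Lambda s}$. Then $\|\ln(1-h)\|\le2s$. For $z\in\Lambda$, the function $[\tau t(1-h(t))]^z$ therefore has norm at most $\tau^{\operatorname{Re}z}e^{2s|z|}\le1$. Since also $\tau(1-h)\le1$, we get

$$\big\|t\mapsto g\big(\tau t(1-h(t))\big)\big\|\le\|g\|,\qquad g\in\mathcal A.\tag{6}$$

On $(0,1)$, write $\varphi_j(t)=t(1-h_j(t))$ and $G_j=G_0e^{g_j}$. Averaging over $(0,t)$ divides $t^z$ by $z+1$, so $\|h_j\|\le s_j$. Furthermore
$$g_j=g_{j-1}\circ\varphi_j+\alpha\ln(1-h_j).$$
By (6) and induction, $\|g_j(\tau_j\,\cdot)\|\le2\alpha\sum_{i\le j}s_i$, where $\tau_j=\exp(-2C_\Lambda\sum_{i\le j}s_i)$.

If $\bar s$ is small, then $\tau_j\ge\tau:=x_0^{-1/2}$. Each $G_j$, and each pointwise limit, thus corresponds to

$$\ln L(x)=-\frac{C_0}2+\int(\tau x)^{-z}\sigma(dz)+v\Big(\frac1{\tau x}\Big),\qquad x\ge x_0,$$

with $|\sigma|(\mathbb C)\le3\alpha\bar s$ and $|v(t)|\le3\alpha\bar s\,t^b$. Since $\tau x\ge\sqrt x$, the sector condition gives
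$$\int|z|(\tau x)^{-\operatorname{Re}z}|\sigma|(dz)\le\frac{C\bar s}{\ln x}.$$
The claim follows by taking $\bar s$ small enough.

*Step 3: conclusion.* For (i), apply Step 1 once to $(0,G_0)$, with a fixed $s\le\bar s$ so small that $\sqrt nH\le1/4$. The two endpoints differ by $\delta\ge sc_*n^{-r}$. Under one of the two distributions, the error is therefore at least $\delta/2$ with probability at least $3/8$.

For (ii), suppose that the probability tends to $0$ for every $F\in\mathcal F$. Start from $F_0=(0,G_0)$. Given $F_{j-1}=(\theta_{j-1},G_{j-1})$, choose $s_j\le2^{-j}\bar s$ so small that (5) yields $H\le2^{-j-2}n^{-1/2}$. Then choose $n_j>n_{j-1}$ so large that $s_jc_*n_j^{-r}>2n_j^{-r-\varepsilon}$ and

$$\mathbb P_{F_{j-1}}\big(|T_{n_j}-\theta_{j-1}|\le n_j^{-r-\varepsilon}\big)\ge\frac34.$$

Let $F_j$ be obtained from Step 1 with $(s_j,n_j)$.

The sequence $(F_j)$ converges for $H$ to some $F$, which by Step 2 belongs to $\mathcal F$ and has endpoint $\theta=\lim\theta_j$. Since $\sqrt{n_j}\,H(F_{j-1},F)\le1/4$, the event above has probability at least $1/2$ under $F$. But $\theta-\theta_{j-1}>2n_j^{-r-\varepsilon}$, so on this event $|T_{n_j}-\theta|>n_j^{-r-\varepsilon}$. This is a contradiction.

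Finally, if $\omega=1$, replace Step 1 by a translation of size $\delta=sn^{-1/2}$, keeping $G=G_0$. The finite Fisher information gives $H^2\le Cs^2/n$, and Step 3 applies with $c_*=1$. ∎

The filters of Theorem 1 depend on $(\alpha,\Lambda,b)$. For a fixed distribution, none of these has to be known.

**Theorem 3.** *There is a sequence of estimators $\widetilde\theta_n$, depending on the data only, with the following properties for every $F$ satisfying $(A_1)$ and every $\varepsilon>0$.*

*(i) $n^{1/\alpha-\varepsilon}(\widetilde\theta_n-\theta)\to0$ almost surely.*

*(ii) If $\alpha>2$ and $F$ satisfies $(A_2)$ for some $\Lambda,b,x_0,C_0,A$, then $n^{r(\alpha,\Lambda,b)-\varepsilon}(\widetilde\theta_n-\theta)\to0$ almost surely.*

**Proof.** The powers $K^k$ of a filter are filters, and $\|K^k\|_a\le\|K\|_a^k$ for every real $a$. Call *candidate* a quadruple $(\alpha',B,\rho,K)$, where $\alpha'>0$, $B>0$ and $\rho\in(0,1]$ are rational, and $K$ is a filter with rational $c_j$ and $p_j$. Say that it is *true* if, for all integers $p,k\ge1$,

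$$\mu_pe^{-p\theta}\ge B^{-1}p^{-\alpha'}\qquad\text{and}\qquad|K^k[\psi]-\theta|\le B\rho^k.\tag{7}$$

To each candidate we attach a closed interval $I_n$. It is empty unless
$$\widehat\mu_pe^{-pX_{n,n}}\ge B^{-1}p^{-\alpha'}-n^{-1/4}\qquad\text{for all integers }p\ge1.$$
If this test is passed, put $a=\max(1,\alpha'/2)$ and let $I_n$ be the set of $x$ such that

$$0\le x-X_{n,n}\le(\ln n)^{2+1/\alpha'}n^{-1/\alpha'},\tag{8}$$
$$\big|K^k[\widehat\psi]-x\big|\le B\rho^k+(\ln n)^2n^{-1/2}\|K\|_a^k\qquad\text{for all }k\ge1.\tag{9}$$

If the candidate is true, Lemma 2 and the Borel-Cantelli lemma show that almost surely $\theta\in I_n$ for all large $n$. If it is false, one inequality in (7) fails for a fixed $p$ or $k$. Almost surely $X_{n,n}\to\theta$, and $\widehat\mu_p\to\mu_p$ for every rational $p>0$. Hence almost surely $I_n$ is empty for all large $n$.

Enumerate the candidates once and for all. Let $J_{n,j}$ be the intersection of $[X_{n,n},\infty)$ with the nonempty intervals among those of the first $j$ candidates. Define $\widetilde\theta_n=\min J_{n,j}$, for the largest $j\le n$ such that $J_{n,j}\ne\emptyset$. For each fixed $j$, almost surely $\theta\in J_{n,j}$ eventually. Consequently, for each true candidate, $|\widetilde\theta_n-\theta|$ is eventually at most the length of its interval.

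Under $(A_1)$, the first condition in (7) holds for any $\alpha'>\alpha$ and large $B$, because $\mu_pe^{-p\theta}\ge e^{-1}\overline F(\theta-1/p)$. The second holds with $K=1$, $\rho=1$ and large $B$. Thus (8) proves (i).

For (ii), choose $a$, $b'$ and $w$ as in the proof of Theorem 1, with $a$ rational. Take the filter $K$ of Lemma 3 for one large $N$ such that $\rho=e^{-wN}$ is rational. By (3), the candidate $(2a,B,\rho,K)$ is true for large $B$. Taking $k=\lceil\ln n/(2N)\rceil$ in (9), we see that its interval has length $O((\ln n)^2n^{-w/2})$. ∎

By Theorem 2(ii), the exponent in Theorem 3(ii) cannot be increased on any of the classes. No uniformity in $F$ is claimed in Theorem 3. The estimator $\widetilde\theta_n$ is a theoretical construction, and we do not study its finite sample behavior.

## 3 Illustration

We first compute (2) in three cases.

**Corollary 1.** *Let $\alpha>2$ and $\beta\ge0$, and let $r_0$ be given by (1).*

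*(i) If $\Lambda$ is countable or empty, then $r=(1+b)/(\alpha+2b)$, which is read as $1/2$ if $b=\infty$.*

*(ii) If $\Lambda=[\beta,\infty)$ and $b=\infty$, then*
$$r=\frac2\pi\arcsin\sqrt{r_0}.$$

*(iii) If $\Lambda$ is the closed sector $\{|\arg(z-\beta)|\le\vartheta\}$ with $0\le\vartheta<\pi/2$, and $b=\infty$, then $r$ is the solution in $(0,1/2)$ of*
$$\int_0^{\pi r}(\sin y)^{1-2\vartheta/\pi}dy=2r_0\int_0^{\pi/2}(\sin y)^{1-2\vartheta/\pi}dy.$$

**Proof.** Almost surely $W$ avoids a countable set $\Lambda$, so (i) is the gambler's ruin formula for $\operatorname{Re}W$.

For (iii), let $\Phi(\zeta)=\int_0^\zeta(\sin y)^{1-2\vartheta/\pi}dy$. The Schwarz-Christoffel map
$$\zeta\mapsto\beta-(\alpha/2+\beta)\,\Phi(\zeta)/\Phi(\pi/2)$$
sends the strip $0<\operatorname{Re}\zeta<\pi/2$ conformally onto $\{\operatorname{Re}z>-\alpha/2\}\setminus\Lambda$. It sends the right side of the strip onto the line $\operatorname{Re}z=-\alpha/2$. The preimage of $-1$ is the real $\zeta$ with $\Phi(\zeta)=2r_0\Phi(\pi/2)$, and conformal invariance gives $\omega=2\zeta/\pi$.

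For $\vartheta=0$ the equation reads $1-\cos\pi r=2r_0$, which is (ii). ∎

The exponent in (ii) is strictly larger than $r_0$. The one in (iii) tends to $r_0$ as the sector opens to a half-plane. Within these classes, the classical exponent is therefore approached only by admitting oscillating bias terms. For $\beta=0$ and large $\alpha$, formula (ii) replaces $1/\alpha$ by about $2/(\pi\sqrt\alpha)$.

Case (i) and Theorem 3 give bias removal to all orders, with unknown exponents.

**Corollary 2.** *Assume $(A_1)$ with $\alpha>2$. Assume also that $L$ has a possibly divergent asymptotic expansion $L(x)\sim d_0+\sum_{j\ge1}d_jx^{-\beta_j}$, with $d_0>0$ and $0<\beta_1<\beta_2<\dots\to\infty$. Then $n^{1/2-\varepsilon}(\widetilde\theta_n-\theta)\to0$ almost surely, for every $\varepsilon>0$.*

**Proof.** The semigroup $\Lambda$ generated by the $\beta_j$ is locally finite. Expanding $\ln L$ shows that $(A_2)$ holds with this $\Lambda$ for every finite $b$. It remains to take $b$ large. ∎

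We now turn to the two models considered by Girard *et al.* (2012). The first is the reversed Burr model, where $\alpha=\tau_1\tau_2$, $\beta=\tau_1$ and
$$L(x)=(1+x^{-\tau_1})^{-\tau_2}.$$
When $\alpha>2$, Corollary 2 applies to it, as it does to Beta and reversed Weibull distributions.

The second is a transformed Gamma model, where $\alpha=\lambda$, $\beta=0$ and

$$L(x)=(1+1/x)^{-\lambda}\,(1+\lambda\ln x)\left(1+\frac{\lambda\ln(1+1/x)}{1+\lambda\ln x}\right).$$

The middle factor contributes
$$\frac{\lambda}{1+\lambda\ln x}=\int_0^\infty x^{-z}e^{-z/\lambda}dz$$
to $\eta$. By this identity and the logarithmic series, the logarithms of the other two factors have the form $\int_{[1,\infty)}x^{-z}\sigma(dz)$, with absolute convergence for large $x$. Hence $(A_2)$ holds with $\Lambda=[0,\infty)$ and $b=\infty$.

By Bernstein's theorem, the same $\Lambda$ and $b$ are admissible whenever $R=0$, $\eta$ tends to $0$, and $s\mapsto\pm\eta(e^s)$ is completely monotone for large $s$. This covers $L(x)=(\ln x)^\kappa$, and $L(x)=\exp(\pm(\ln x)^\kappa)$ with $0<\kappa<1$. Table 1 compares the exponents for the two models.

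| $\alpha$ | Maximum | Burr ($\tau_1=1$): (1) | Burr: Theorem 3 | Gamma: (1) | Gamma: Theorem 3 |
|---|---|---|---|---|---|
| 2.5 | 0.400 | 0.444 | 0.500 | 0.400 | 0.436 |
| 4 | 0.250 | 0.333 | 0.500 | 0.250 | 0.333 |
| 10 | 0.100 | 0.167 | 0.500 | 0.100 | 0.205 |
| 20 | 0.050 | 0.091 | 0.500 | 0.050 | 0.144 |

Table 1: Exponents $r$ for which an error of at most $n^{-r+o(1)}$ is guaranteed.

**Remark.** The gain for $\Lambda=[0,\infty)$, $b=\infty$ does not come from an accurate estimate of $\alpha$. When $\alpha$ varies in an interval, it cannot be estimated at any polynomial rate uniformly over these classes.

To see this, fix an integer $J\ge1$ and a small $c>0$, and let $m=n^{1/J}$ and $\epsilon=c/m$. With $G_0$ as in the proof of Theorem 2, set $G_1=G_0$ on $[1,\infty)$ and

$$G_1(t)=G_0(t)\exp\Big(-\epsilon\int_0^{\ln(1/t)}(1-e^{-y/m})^Jdy\Big),\qquad0<t<1.$$

This tail has index $\alpha+cn^{-1/J}$, and $\eta(x)=\epsilon[1-(1-x^{-1/m})^J]$. It satisfies $(A_2)$, because $\epsilon2^Jx^{-1/m}\le c\,2^J/\ln x$. Since $(1-e^{-y/m})^J\le y^J/n$, the total variation distance between $G_0$ and $G_1$ is $O(\epsilon/n)$. The two $n$-samples are thus asymptotically indistinguishable, and $J$ is arbitrary.

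## References

Aarssen, K., de Haan, L., 1994. On the maximal life span of humans. Math. Popul. Stud. 4, 259–281.

Cover, T.M., 1973. On determining the irrationality of the mean of a random variable. Ann. Statist. 1, 862–871.

Dekkers, A.L.M., Einmahl, J.H.J., de Haan, L., 1989. A moment estimator for the index of an extreme-value distribution. Ann. Statist. 17, 1833–1855.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, III. Ann. Statist. 19, 668–701.

Doob, J.L., 1984. Classical Potential Theory and Its Probabilistic Counterpart, Springer.

Ferreira, A., de Haan, L., Peng, L., 2003. On optimising the estimation of high quantiles of a probability distribution. Statistics 37, 401–434.

Girard, S., Guillou, A., Stupfler, G., 2012. Estimating an endpoint with high order moments in the Weibull domain of attraction. Statist. Probab. Lett. 82, 2136–2144.

Hall, P., 1982. On estimating the endpoint of a distribution. Ann. Statist. 10, 556–568.

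Ibragimov, I.A., Has'minskii, R.Z., 1981. Statistical Estimation: Asymptotic Theory, Springer.

Li, D., Peng, L., Xu, X., 2011. Bias reduction for endpoint estimation. Extremes 14, 393–412.

Polyanskiy, Y., Suresh, A.T., Wu, Y., 2017. Sample complexity of population recovery. Proceedings of the Conference on Learning Theory, PMLR 65.

Ransford, T., 1995. Potential Theory in the Complex Plane, Cambridge University Press.

Trefethen, L.N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915.

## 4 Appendix: Auxiliary results

Throughout, $M(p)=\mu_pe^{-p\theta}$ and $\widehat M(p)=\widehat\mu_pe^{-p\theta}$. The first lemma transfers $(A_2)$ from the tail to the moments.

**Lemma 1.** *Let $b<\infty$, $E=\Lambda\cap\{\operatorname{Re}z\le b\}$ and $\alpha'>\alpha$. There is $C$ such that every $F\in\mathcal F$ satisfies $M(p)\ge C^{-1}p^{-\alpha'}$ and*
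$$\Big|\psi(p)-\theta p-\int_Ep^{-z}\sigma'(dz)\Big|\le Cp^{-b}$$
*for all $p\ge1$, where $\sigma'$ is a complex measure with $|\sigma'|(E)\le C$.*

**Proof of Lemma 1.** We have
$$M(p)=\int_0^\infty e^{-y}\,\overline F(\theta-y/p)\,dy\ge e^{-1}\overline F(\theta-1/p).$$
Since $\int_{x_0}^pA(t)\,dt/t=o(\ln p)$ and $M$ is nonincreasing, the lower bound on $M$ follows. As $M\le1$, it also follows that
$$\psi(p)-\theta p=\ln M(p)-2\ln M(2p)+\ln M(4p)\tag{10}$$
is bounded on bounded sets of $p\ge1$, uniformly on $\mathcal F$. It is therefore enough to consider large $p$.

Since $\eta$ is real, we may symmetrize $\sigma$, so that conjugate sets have conjugate masses. The part of $\sigma$ in $\{\operatorname{Re}z>b\}$ contributes a bounded constant plus $O(x^{-b})$ to $\ln L$. We may thus assume that $\sigma$ is carried by the compact set $E$, where its total variation is uniformly bounded.

Let $\ell(x)=c+\int_{x_0}^x\eta(t)\,dt/t$. Take $p_0\ge x_0$ with $A_0=A(p_0)<1$. For $p\ge p_0$ and $y\le p/p_0$, we have $|\ell(p/y)-\ell(p)|\le A_0|\ln y|$. Also $|\ell(p)|=O(\ln p)$, and the range $y>p/p_0$ contributes at most $e^{-p/p_0}$ to $M(p)$. Therefore

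$$p^\alpha e^{-\ell(p)}M(p)=\int_0^{p/p_0}y^\alpha e^{-y}e^{\ell(p/y)-\ell(p)}dy+O(p^{-b}).\tag{11}$$

Next, $\ell(p/y)-\ell(p)=\int p^{-z}\sigma_y(dz)$, where $\sigma_y(dz)=z^{-1}(1-y^z)\sigma(dz)$. With $\bar y=\max(1,y)$, we have $|z^{-1}(1-y^z)|\le|\ln y|\,\bar y^{\operatorname{Re}z}$. The measure $\tau_y=\sum_{j\ge1}\sigma_y^{*j}/j!$ is carried by $\Lambda$, and

$$e^{\ell(p/y)-\ell(p)}=1+\int p^{-z}\tau_y(dz),\qquad\int(p_0\bar y)^{-\operatorname{Re}z}|\tau_y|(dz)\le e^{A_0|\ln y|}-1.$$

Consequently, for $p\ge p_0\bar y$,
$$\int_{\Lambda\setminus E}p^{-\operatorname{Re}z}|\tau_y|(dz)\le(p_0\bar y/p)^be^{A_0|\ln y|},$$
while for all $y>0$,
$$\int_Ep_0^{-\operatorname{Re}z}|\tau_y|(dz)\le\bar y^{\,b}\big(e^{A_0|\ln y|}-1\big).$$

The first bound shows that $\tau_y$ may be restricted to $E$ in (11), at a cost $O(p^{-b})$. The second shows that the integral may then be extended to $(0,\infty)$ at the same cost. Put
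$$\tau=\frac1{\Gamma(\alpha+1)}\int_0^\infty y^\alpha e^{-y}\,\tau_y|_E\,dy.$$
By dominated convergence, we can fix $p_0$, uniformly on $\mathcal F$, so that $\int p_0^{-\operatorname{Re}z}|\tau|(dz)\le1/2$. For large $p$ we obtain

$$\ln M(p)=\ln\Gamma(\alpha+1)-\alpha\ln p+\ell(p)+\int_\Lambda p^{-z}\tau'(dz)+O(p^{-b}),$$

where $\tau'=\sum_{j\ge1}(-1)^{j-1}\tau^{*j}/j$ satisfies $\int p_0^{-\operatorname{Re}z}|\tau'|(dz)\le\ln2$. The part of $\tau'$ outside $E$ again contributes $O(p^{-b})$. Substituting in (10) proves the lemma, with

$$\sigma'(dz)=(1-2^{-z})^2\big[\tau'(dz)-z^{-1}\sigma(dz)\big]\quad\text{on }E.\qquad∎$$

The next lemma controls the random error at all orders, including those beyond $n^{1/\alpha}$.

**Lemma 2.** *Suppose that $M(p)\ge B^{-1}p^{-\alpha'}$ for all integers $p\ge1$, and let $a=\max(1,\alpha'/2)$. For $n\ge n_0(B,\alpha')$, with probability at least $1-2n^{-2}$, we have*
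$$|\widehat M(p)-M(p)|\le n^{-1/4},\qquad|\widehat\psi(p)-\psi(p)|\le(\ln n)^2n^{-1/2}p^a$$
*for all real $p\ge1$, together with $\theta-X_{n,n}\le(\ln n)^{2+1/\alpha'}n^{-1/\alpha'}$.*

**Proof of Lemma 2.** Constants here depend only on $B$ and $\alpha'$. By monotonicity, the lower bound on $M$ extends to real $p\ge1$ with another constant.

Let $\xi=\ln n/n$, and let $G$ and $\widehat G$ be the true and empirical distribution functions of the $\theta-X_i$. Apply Bernstein's inequality to the uniform empirical distribution function at the points $j/n$, and then use monotonicity and the quantile transformation. With probability at least $1-2n^{-2}$, this gives $|\widehat G-G|\le C(\sqrt{G\xi}+\xi)$ everywhere. Integrating against $pe^{-pt}dt$ and using Jensen's inequality, we get

$$|\widehat M(p)-M(p)|\le C\big(\sqrt{M(p)\,\xi}+\xi\big).$$

This implies the first bound. Let $P=c\,\xi^{-1/\alpha'}$ with $c$ small. For $1\le p\le P$,
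$$|\widehat M(p)/M(p)-1|\le Cp^{\alpha'/2}\sqrt\xi\le1/2.$$
In particular, $M(P)$ and $\widehat M(P)$ are at least $1/n$ for large $n$.

For $p>P$, Jensen's inequality then places both $\ln M(p)$ and $\ln\widehat M(p)$ in $[-(p/P)\ln n,0]$. Moreover $p/P\le(p/P)^a\le Cp^a\sqrt\xi$. Hence, for all $p\ge1$,
$$|\ln\widehat M(p)-\ln M(p)|\le C(\ln n)^{3/2}n^{-1/2}p^a,$$
which gives the second bound. The third follows from $1/n\le\widehat M(P)\le e^{-P(\theta-X_{n,n})}$. ∎

We now construct the filters.

**Lemma 3.** *Let $a>1$ and $0<b<\infty$. Let $E\subset\{0\le\operatorname{Re}z\le b\}$ be compact and symmetric about the real axis. Let $\omega'$ be the probability that $W$ leaves the strip $D=\{-a<\operatorname{Re}z<b\}$ through its left side without having hit $E$, and let $0<w<\omega'$. For every large real $N$, there is a filter with rational $c_j$ and $p_j$ such that*
$$\sup_E|K|\le e^{-wN},\qquad\|K\|_{-b}\le e^{-wN},\qquad\|K\|_a\le e^{(1-w)N}.$$

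**Proof of Lemma 3.** Fix $\varepsilon\in(0,b)$ with $3\varepsilon<\omega'-w$. Constants here do not depend on $N$. Let $E_0=E\cap\{\operatorname{Re}z\le b-\varepsilon\}$. A compact path which avoids $E_0$ avoids a neighborhood of it. We can thus choose a compact neighborhood $E_1\subset D\setminus\{-1\}$ of $E_0$ such that, with probability at least $\omega'-\varepsilon$, $W$ leaves $D$ on the left without hitting $E_1$. If $E_0$ is empty, take $E_1$ empty.

For a Brownian motion started at $z\in D$, the probability of leaving $D$ on the left is
$$u_0(z)=\frac{b-\operatorname{Re}z}{a+b}.$$
Let $U(z)$ be the probability of doing so after hitting $E_1$. Then $U$ is the balayage of $u_0$ onto the compact set $E_1$, and is therefore the Green potential of a finite positive measure $m$ (Doob, 1984):

$$U(z)=-\int\ln|\phi_\zeta(z)|\,m(d\zeta).$$

Here $\phi_\zeta$ maps $D$ conformally onto the unit disc, with $\phi_\zeta(\zeta)=0$. We have $u_0(-1)-U(-1)\ge\omega'-\varepsilon$, and $U=u_0$ in the interior of $E_1$. As $U$ is harmonic off $\partial E_1$, the measure $m$ is carried by $\partial E_1$.

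For each $N$, choose finitely many $\zeta_i\in\partial E_1$ so that $N^{-1}\sum_i\delta_{\zeta_i}\to m$ weakly as $N\to\infty$. The kernel is continuous on $(E_0\cup\{-1\})\times\partial E_1$, so the potentials converge uniformly on $E_0\cup\{-1\}$. For large $N$, the analytic function
$$f(z)=e^{N(b-z)/(a+b)}\prod_i\phi_{\zeta_i}(z)$$
therefore satisfies

$$|f|\le e^{Nu_0}\text{ on }D,\qquad|f|\le e^{\varepsilon N}\text{ on }E_0,\qquad|f(-1)|^{-1}\le\Delta:=e^{-(\omega'-2\varepsilon)N}.$$

Put $f_1(z)=e^{(z+1)^2}f(z)/f(-1)$ and
$$\kappa(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}f_1(z)e^{zs}dz.$$
By Cauchy's theorem, $\kappa$ does not depend on $x\in(-a,b)$. It is continuous, and Fourier inversion gives $f_1(z)=\int_{\mathbb R}\kappa(s)e^{-zs}ds$ in $D$. Furthermore

$$|\kappa(s)|\le C\Delta\,e^{Nu_0(x)+xs},\qquad-a\le x\le b,\tag{12}$$

where the two extreme values of $x$ are obtained as limits.

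Let $T=N/(a-1)$ and $K_0(z)=\int_0^T\kappa(s)e^{-zs}ds$. Use (12) with $x=b$ for $s<0$, and with $x=-a$ for $s>T$. This gives $|K_0-f_1|\le C\Delta$ on $\{-1\le\operatorname{Re}z\le b-\varepsilon\}$. Hence $K_0(-1)\to1$, and $|K_0|\le C\Delta e^{\varepsilon N}$ on $E_0$. Also, by (12),

$$\int_0^T|\kappa(s)|e^{-xs}ds\le CN\Delta\,e^{Nu_0(x)},\qquad-a\le x\le b.$$

For $x\ge b-\varepsilon$, the right side is $o(e^{-wN})$. This bounds $K_0$ on $E\setminus E_0$, as well as the integral analogue of $\|K\|_{-b}$. For $x=-a$, it is $o(e^{(1-w)N})$.

Since $E$ is symmetric, these estimates remain true when $\kappa$ is replaced by its real part. Finally, approximate the integral by a sufficiently fine Riemann sum, make its coefficients and its orders $p_j=e^{s_j}\ge1$ rational by a small perturbation, and divide by its value at $-1$. ∎

The last lemma provides the perturbation used in the proof of Theorem 2.

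**Lemma 4.** *Assume $\alpha>2$ and $\omega<1$. Let $\mathcal B$ be the convex hull of the functions $t\mapsto\operatorname{Re}(\zeta t^z)$ on $(0,1)$, where $z\in S$ and $|\zeta|\le1$. There is $c_*>0$ such that, for all large $n$, some $u_n\in\mathcal B$ satisfies*
$$\int_0^1u_n(t)^2\,t^{\alpha-1}dt\le\frac1n,\qquad\int_0^1u_n(t)\,dt\ge c_*n^{-\omega/2}.$$

**Proof of Lemma 4.** Let $\mathcal H$ be the real space $L^2((0,1),t^{\alpha-1}dt)$. Let $\delta_n$ be the supremum of $\int_0^1u$ over the $u\in\mathcal B$ with $\|u\|_{\mathcal H}\le n^{-1/2}$, and let $\delta>\delta_n$. By scaling,
$$\int_0^1u\le\delta\big(1+\sqrt n\|u\|_{\mathcal H}\big),\qquad u\in\mathcal B.$$

In $\mathcal H\times\mathbb R$, the convex set $\{(u,\int_0^1u):u\in\mathcal B\}$ is thus disjoint from the open convex set $\{(v,y):y>\delta(1+\sqrt n\|v\|_{\mathcal H})\}$. The Hahn-Banach theorem separates them. The separating hyperplane is not vertical, because the second set projects onto $\mathcal H$. We obtain $\kappa\in\mathcal H$ such that

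$$\|\kappa\|_{\mathcal H}\le\delta\sqrt n,\qquad\int_0^1u(t)\big(1-\kappa(t)t^{\alpha-1}\big)dt\le\delta\quad\text{for all }u\in\mathcal B.\tag{13}$$

On the half-plane $\Pi=\{\operatorname{Re}z>-\alpha/2\}$, define

$$f(z)=\frac1{z+\alpha}\Big[1-(z+1)\int_0^1t^{z+\alpha-1}\kappa(t)\,dt\Big].$$

Then $f(-1)=1/(\alpha-1)$. Since $|z+1|\le|z+\alpha|$ on $\Pi$, taking $u=\operatorname{Re}(\zeta t^z)$ in (13) shows that $|f|\le\delta$ on $S$.

By the Paley-Wiener theorem, $f$ belongs to the Hardy space $H^2(\Pi)$, with norm at most $CQ$, where $Q=1+\delta\sqrt n$. The Poisson integral $V$ of the boundary values of $|f|^2$ is harmonic, dominates $|f|^2$, and satisfies $V(-1)\le CQ^2$.

The subharmonic function $v=\ln|f|^2-V/Q^2$ is at most $2\ln Q$ on $\Pi$, because $\ln y\le y$. It is at most $2\ln\delta$ on $S$. Apply the two-constant theorem (Ransford, 1995, Section 4.3) in the component of $\Pi\setminus S$ containing $-1$. Seen from $-1$, the part of its boundary lying in $S$ has harmonic measure $1-\omega$, so
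$$v(-1)\le2\omega\ln Q+2(1-\omega)\ln\delta.$$
Since $v(-1)$ is bounded below, letting $\delta\downarrow\delta_n$ gives

$$(1+\delta_n\sqrt n)^\omega\,\delta_n^{1-\omega}\ge C^{-1}.$$

As $\omega<1$, this excludes $\delta_n\le n^{-1/2}$ for large $n$. Hence $2\delta_nn^{\omega/2}\ge C^{-1}$, and any admissible $u_n$ with $\int_0^1u_n\ge\delta_n/2$ has the required properties. ∎
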